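# Blind Widths: When Sample Splitting Is Optimal for a Correctly Specified ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong and Zhang (2023) showed that sample splitting selects an asymptotically optimal neural network, provided that no candidate represents the regression function too well. We ask what happens when one candidate represents it exactly. For univariate shallow ReLU networks fitted by least squares under Gaussian noise, we give a necessary and sufficient condition, which turns out to be arithmetic. Let the true width $k$ be a candidate and let the split proportion be fixed. Then sample splitting is asymptotically optimal if and only if no larger candidate has width $k+2a+3b$ with integers $0\le a\le k$ and $b\ge0$. For a linear target, it therefore rejects widths 1, 2, 4, 5, 7, 8, … with probability tending to one, but not widths 3, 6, 9, …. When the condition fails, the selected network loses a factor of order at least $\log n$ with probability bounded away from zero.

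## 1. Introduction

The size of a neural network is usually chosen by training several candidates on one part of the data and comparing them on another. The theory of this practice draws on two lines of research, one about validation and one about networks with more neurons than they need. We review both before stating our question.

Gong and Zhang (2023) considered a finite set of hyperparameters. They proved that the test loss of the selected network, divided by the smallest test loss among the candidates, tends to one. Their Assumption 4 requires the smallest approximation error to dominate $n^{-1/2}$, and they note that this excludes zero approximation error. General oracle inequalities (Györfi et al., 2002; Feng and Simon, 2019) do not settle the excluded case, because their remainder terms are at least as large as the loss of the best candidate.

When a smaller network represents the target, the parameters of a larger one are not identifiable. Building on Hartigan (1985), Fukumizu (2003) showed that the likelihood ratio can then diverge, and obtained a lower bound of order $\log n$; see also Hagiwara (2002). Univariate ReLU networks are linear splines. For these, Shen, Han and Han (2020) found that the minimax risk changes from $(\log\log n)/n$ to $(\log n)/n$ once three knots are available, because three knots can form a narrow spike. These results measure how much a network overfits. They do not say whether a validation sample notices.

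In this paper we ask which surplus widths a validation sample can reject. We answer the question completely for one input and one hidden layer, with uniform design and Gaussian noise. The answer is not monotone in the width. For certain widths, which we call *blind*, all of the excess overfitting lies on a set of length $O_p(1/n)$. A validation sample of proportional size misses this set with positive probability. Every other wrong width is rejected with probability tending to one.

The closest earlier results concern the consistency of cross-validation. For nested linear models, a fixed split proportion is inconsistent (Shao, 1993). Yang (2007) showed that it is consistent when one competitor converges more slowly than the parametric rate, under conditions on the $L_4$ and $L_\infty$ errors. Zou, Wang and Li (2020) and Pein and Shah (2021) obtained consistency for the number of change-points under an odd–even split. They used the idea that diverging overfit acts as a penalty, and our positive result uses it too. Pein and Shah also gave failures, caused by jumps that grow with $n$. Our failures occur at a fixed target, although the wrong network converges more slowly than the right one. To our knowledge, neither the characterization nor this kind of failure has been reported before.

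Section 2 sets up the problem. Section 3 states the results and interprets them through an error decomposition. Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Preliminaries

We have independent training, validation and test samples of i.i.d. pairs $(X,Y)$, of sizes $n$, $n_2$ and $n_0$. The hyperparameter $\lambda\in\{0,1,2,\dots\}$ is the width of a network with a linear skip connection:
$$
\mathcal F_\lambda=\Big\{x\mapsto \alpha+\beta x+\sum_{j=1}^{\lambda}a_j(w_jx+b_j)_+\Big\},\qquad x\in[0,1].
$$
The weights are unrestricted. Thus $\mathcal F_\lambda$ consists of the continuous piecewise affine functions with at most $\lambda$ knots in $(0,1)$, and $\mathcal F_0$ is the linear model.

Let $\hat f_\lambda$ minimize the training squared error over $\mathcal F_\lambda$. A minimizer exists because the attainable vectors of fitted values form a finite union of polyhedral cones. It need not be unique, and our results hold for every measurable choice based on the training sample.

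Write $f^*(x)=E(Y\mid X=x)$ and $\hat g_\lambda=\hat f_\lambda-f^*$. For a fixed finite set $\Lambda$ of widths, define as in Gong and Zhang (2023)
$$
L_{n_2}(\lambda)=\frac1{n_2}\sum_{i=1}^{n_2}\{\hat f_\lambda(X_i^v)-Y_i^v\}^2,\qquad
\hat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda}L_{n_2}(\lambda),\qquad
L_0(\lambda)=\frac1{n_0}\sum_{j=1}^{n_0}\hat g_\lambda(X_j^0)^2 .
$$
Ties may be broken by any rule that does not use the test sample. We call $\hat\lambda$ *asymptotically optimal* if $L_0(\hat\lambda)/\inf_{\lambda\in\Lambda}L_0(\lambda)\to1$ in probability.

Limits are taken as $n\to\infty$. Positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences. The Lebesgue measure of a set $I$ is $|I|$.

## 3. Theoretical Results

### 3.1 Optimality of the Selected Width

**Assumption 1.** $X$ is uniform on $[0,1]$, and $Y=f^*(X)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$.

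**Assumption 2.** $f^*$ is a fixed continuous piecewise affine function with exactly $k\ge0$ knots $\tau_1<\dots<\tau_k$ in $(0,1)$, and $k\in\Lambda$.

Assumption 2 says that the smallest correct network is a candidate. The minimum approximation error is then zero.

**Assumption 3.** $\liminf n_2/n>0$ and $\liminf n_0/n>0$.

Assumption 3 covers every split in fixed proportions. Define
$$
\mathcal A_k=\{2a+3b:\ a,b\text{ integers},\ 0\le a\le k,\ b\ge0\}.
$$
A width $\lambda$ is **blind** if $\lambda>k$ and $\lambda-k\in\mathcal A_k$.

| True width | Blind widths | Other widths above $k$ |
|---|---|---|
| $k=0$ | $3,6,9,12,\dots$ | $1,2,4,5,7,8,\dots$ |
| $k=1$ | $3,4,6,7,9,10,\dots$ | $2,5,8,11,\dots$ |
| $k\ge2$ | $k+2,k+3,k+4,\dots$ | $k+1$ |

**Theorem 1.** *Under Assumptions 1–3, $\Pr(\hat\lambda=k)\to1$ if and only if $\Lambda$ contains no blind width or $n_2/n\to\infty$.*

Without blind widths, any fixed split proportion identifies the true network, in contrast to nested linear models. A single blind width brings back Shao's requirement that almost all data be used for validation. The next result gives the consequence for prediction.

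**Theorem 2.** *Suppose that Assumptions 1–3 hold and $n_2=O(n)$.*

*(i) If $\Lambda$ contains no blind width, then $\Pr\{L_0(\hat\lambda)=\inf_{\lambda\in\Lambda}L_0(\lambda)\}\to1$.*

*(ii) If $\Lambda$ contains a blind width, then for some $c>0$,*
$$
\liminf_{n\to\infty}\Pr\Big\{\frac{L_0(\hat\lambda)}{\inf_{\lambda\in\Lambda}L_0(\lambda)}\ge c\log n\Big\}>0 .
$$
*In particular, $\hat\lambda$ is asymptotically optimal if and only if $\Lambda$ contains no blind width.*

In case (ii), the expected loss ratio, which Gong and Zhang also studied, grows at least like $\log n$.

### 3.2 Error Decomposition Interpretation

For $\lambda\ge k$ there is no approximation error, so what matters is where the estimation error lies. Define
$$
V(g)=n\int_0^1\min\{g(x)^2,1\}\,dx .
$$
This quantity is large only if the error is spread over a set that contains many validation points.

**Proposition 3.** *Under Assumptions 1 and 2, the following hold.*

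*(i) If $\lambda\ne k$ is not blind, then $V(\hat g_\lambda)\to\infty$ in probability.*

*(ii) $n\int_0^1\hat g_k^2=O_p(1)$.*

*(iii) If $\lambda$ is blind, there is a union $U$ of at most $\lambda$ intervals, determined by the training sample, such that*
$$
n|U|=O_p(1),\qquad n\int_{[0,1]\setminus U}\hat g_\lambda^2=O_p(1).
$$
*Moreover, for each $\eta>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\eta$, we have $\hat g_\lambda^2\ge c\log n$ on an interval of length $c/n$.*

Part (ii) is the classical rate for segmented regression (Feder, 1975). Parts (i) and (iii) can be understood informally as follows, taking $\sigma=1$.

A spike needs three knots and has about $n$ possible locations. The best one lowers the training sum of squares by about $2\log n$. A spike within distance $n^{-1/3}$ of a true knot can also carry that knot's change of slope. It then needs only two surplus knots, has about $n^{2/3}$ locations, and gains about $\frac43\log n$. Both kinds gain $\frac23\log n$ per surplus knot. The set $\mathcal A_k$ lists the surpluses that can be spent entirely on spikes.

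The outcome then depends on two finer facts. First, the best spike covers only $O_p(1)$ observations. This differs from the best rectangular bump, which covers order $\log n$ observations (Siegmund and Venkatraman, 1995; Kabluchko and Wang, 2014). Second, a leftover knot gains at most about $2\log\log n$ inside a spike, but at least $\frac52\log\log n$ if it attaches a long, shallow ramp to one. Least squares therefore does not keep leftover knots inside its spikes, and validation detects the result.

## 4. Examples

### 4.1 Linear Regression

Let $f^*$ be affine and fix the split proportions. Sample splitting is asymptotically optimal over $\{0,5,10,20\}$, and over $\{0,1,2,4,\dots,2^m\}$ for every fixed $m$. It is not asymptotically optimal over $\{0,3\}$ or $\{0,12\}$.

### 4.2 Nonlinear Regression

Let $f^*(x)=|x-1/2|$. The grid $\{1,2,8,32\}$ gives asymptotic optimality, while $\{1,4\}$ and $\{1,16\}$ do not. If $f^*$ has $k\ge2$ knots, optimality holds exactly when $\max\Lambda\le k+1$.

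## 5. Conclusion

When a candidate network is exactly correct, the optimality of sample splitting depends on whether the surplus neurons can all be assembled into spikes. We have determined the widths for which this happens and shown that it costs a factor of order at least $\log n$.

The results concern one input, Gaussian noise, a fixed candidate set and exact minimizers of the training loss. They do not cover networks trained with early stopping or weight decay. The positive result rests on differences of order $\log\log n$, so convergence may be slow, and we offer no finite-sample or numerical claim. Several inputs and other noise distributions are natural next cases.

## Appendix A. Proof of Theoretical Results

### A.1 Conventions and Cited Tools

By scaling, let $\sigma=1$. "W.h.p." means with probability tending to one. Order the training inputs as $x_1<\dots<x_n$, with errors $\varepsilon_i$, and put $x_0=0$ and $x_{n+1}=1$. The spacings $x_{i+1}-x_i$ can be represented as i.i.d. standard exponentials divided by their sum.

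Functions are identified with their vectors of values at $x_1,\dots,x_n$, with the unnormalized Euclidean inner product and norm. Define the *gain* $G$ and the standardized statistic $Z$ by
$$
G(g)=2\langle\varepsilon,g\rangle-\|g\|^2,\qquad Z(g)=\langle\varepsilon,g\rangle/\|g\|\qquad(0/0=0).
$$
Then $G(g)\le Z(g)^2$, and $G$ is additive over disjoint supports. The function $\hat g_\lambda$ maximizes $G$ over $\mathcal F_\lambda-f^*$. We write $G_\lambda$ for the maximum and $s=\lambda-k$ for the surplus.

For an interval $I$, let $\Sigma(I)=\sum_{x_i\in I}\varepsilon_i$, and let $\Pi_I$ project onto the vectors that are affine on $I$ and zero elsewhere. Let $\Delta_l\ne0$ be the change of slope of $f^*$ at $\tau_l$. Put
$$
u_n=2\log n+2\log\log n,\qquad u_n'=\tfrac43\log n+2\log\log n,\qquad \delta_n=n^{-1/3}\log n .
$$

We use the bound $\Pr(\chi^2_{2\nu}>y)\le C(1+y)^{\nu-1}e^{-y/2}$ and two published results.

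**(T)** (Talagrand, 1994, Theorem 2.4.) Suppose a set $T$ of unit vectors has $\epsilon$-covering number at most $A\epsilon^{-v}$ for $0<\epsilon\le1$, where $A,v\ge1$. Then, for $y\ge0$,
$$
\Pr\Big\{\sup_{t\in T}\langle\varepsilon,t\rangle^2>y\Big\}\le C_vA(1+y)^{(v-1)/2}e^{-y/2}.
$$

**(V)** (van der Vaart and Wellner, 1996, Theorem 2.6.7.) A VC-subgraph class with envelope $F$ has $\epsilon\|F\|$-covering number at most $C\epsilon^{-v}$ for $0<\epsilon\le1$. Here $C$ and $v\ge1$ depend only on the VC index. Each $\mathcal F_m$ is such a class, since its subgraphs are unions of $m+1$ intersections of three half-planes.

**The design.** Let $\mathcal E_n$ be the event that $\max_i|x_i-i/n|\le n^{-2/5}$ and that every interval $I\subset[0,1]$ with $n|I|\ge\frac18\log^2n$ contains between $n|I|/2$ and $2n|I|$ inputs. Binomial tail bounds give $\Pr(\mathcal E_n)\to1$.

An affine function $q$ satisfies $|q|\ge\frac12\max_I|q|$ on an end quarter of $I$. Hence, on $\mathcal E_n$,
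$$
\|q1_I\|^2\ge \tfrac1{32}\,n|I|\max_Iq^2\qquad\text{whenever } n|I|\ge\tfrac12\log^2n. \tag{1}
$$
A union bound over polynomially many subspaces of bounded dimension shows that, w.h.p.,
$$
|\langle\varepsilon,g\rangle|\le C\sqrt{\log n}\,\|g\| \tag{2}
$$
for all piecewise affine $g$ with a given bounded number of pieces, continuous or not. Since $G_\lambda\ge0$ for $\lambda\ge k$, it follows that $\|\hat g_\lambda\|^2\le C\log n$ w.h.p.

**The knots.** Call $f\in\mathcal F_\lambda$ *admissible* if it has a knot within $\delta_n$ of each $\tau_l$. If it has none near $\tau_l$, then $f-f^*$ has absolute slope at least $|\Delta_l|/2$ on one side of $\tau_l$, and (1) gives $\|f-f^*\|^2\ge c\log^3n$. So $\hat f_\lambda$ is admissible w.h.p. when $\lambda\ge k$.

For admissible $f$ we use the following terms.

- The *guard* of $\tau_l$ is the knot of $f$ nearest to $\tau_l$, taking the left one in a tie. The other knots, at most $s$ in number, are *spare*.
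- The *nodes* $0=t_0<\dots<t_{m+1}=1$ consist of $0$, $1$, the $\tau_l$ and the knots of $f$. Put $J_j=[t_{j-1},t_{j+1}]$, with $t_{-1}=0$ and $t_{m+2}=1$.
- The *anchors* are the points $0,\tau_1,\dots,\tau_k,1$ and the midpoints between consecutive ones.

For large $n$, the nodes in an interval without anchors are all knots of $f$, and at most one of them is a guard.

A *hat* is a function that vanishes outside some $(t,t'')\subset[0,1]$, equals 1 at some $t'\in(t,t'')$, and is affine on $[t,t']$ and $[t',t'']$. Its *span* is the set of $i$ with $x_i\in(t,t'')$. A *window of level $p$* is an interval $[i2^{-p},(i+2)2^{-p}]\cap[0,1]$.

### A.2 Supporting Lemmas

The first lemma constructs networks with large gain.

**Lemma 4.**

*(a) If $0\le a\le k$, $b\ge0$ and $2a+3b\le s$, then $G_\lambda\ge au_n'+bu_n-O_p(1)$.*

*(b) If $s=3b+r$ with $b\ge1$ and $r\in\{1,2\}$, then $G_\lambda\ge bu_n+\frac52r\log\log n-O_p(1)$.*

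*(c) If $s\ge1$, then $G_\lambda\ge c\log\log n$ w.h.p.*

*Proof.* Fix a small $\epsilon_0>0$. Call a multiple $i$ of 5 *usable* if the five spacings from $x_i$ to $x_{i+5}$ are within a factor $1+\epsilon_0$ of each other. Let $\Xi_i=\sum_{j=1}^4\varepsilon_{i+j}^2$ if $i$ is usable and $(\varepsilon_{i+1},\dots,\varepsilon_{i+4})$ makes an angle of at most $\epsilon_0$ with $(1,3,3,1)$. Otherwise let $\Xi_i=0$.

The values $1,3,3,1$ at the points $1,2,3,4$ are interpolated by a multiple of the hat with knots $\frac12,\frac52,\frac92$. By continuity, if $\epsilon_0$ is small and $\Xi_i>0$, a multiple of a hat with span $\{i+1,\dots,i+4\}$ interpolates the four errors. Its gain is $\Xi_i$.

The $\Xi_i$ are i.i.d., with $\Pr(\Xi_i>y)=c(1+y/2)e^{-y/2}$ for $y\ge0$. The maximum of $N$ of them is therefore at least $2\log N+2\log\log N-O_p(1)$.

(a) Take the best such hat in each of $b$ fixed, separated intervals away from the $\tau_l$. Each gains at least $u_n-O_p(1)$.

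For each $l\le a$, take the best hat with $n^{2/3}\le i-n\tau_l\le2n^{2/3}$. It gains at least $u_n'-O_p(1)$, and on $\mathcal E_n$ its knots $t<t'<t''$ lie in $(\tau_l,\tau_l+3n^{-1/3})$. Add the function that equals $-\Delta_l(x-\tau_l)$ on $[\tau_l,t]$, returns linearly to zero on $[t,t']$, and vanishes elsewhere. This cancels the knot of $f^*$ at $\tau_l$.

The sum of $(x_i-\tau_l)^2$ over $(\tau_l,\tau_l+3n^{-1/3})$ is bounded on $\mathcal E_n$. By Kolmogorov's maximal inequality, the addition changes the gain on $[\tau_l,t]$ by $O_p(1)$. On $[t,t']$, where the hat interpolates, the change is $o(1)$. The resulting network has at most $k+2a+3b$ knots.

(b) Put $y_n=u_n+\frac52r\log\log n$. It suffices to gain $y_n-o(1)$ w.h.p. with $3+r$ knots inside one fixed interval. Condition on a design in $\mathcal E_n$ with at least $cn$ usable positions in the middle third of that interval. Such designs have probability tending to one.

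For a large constant $R$ and integers $p$ with $n^{1/8}\le R^p\le n^{1/4}$, define the ramps
$$
\phi_{i,1,p}(x)=(x_{i+5}+R^p/n-x)_+1\{x\ge x_{i+5}\},\qquad
\phi_{i,2,p}(x)=(x-x_i+R^p/n)_+1\{x\le x_i\}.
$$
After normalization, each has at most $2R^p$ nonzero coordinates, all at most $CR^{-p/2}$ by (1). Two ramps that differ only in $p$ thus have correlation in $[0,CR^{-1/2}]\subset[0,\frac12]$.

For usable $i$ and $\mathbf p=(p_1,\dots,p_r)$, let $E_{i,\mathbf p}$ be the event
$$
\sqrt{\tfrac18\log n}\le Z(\phi_{i,j,p_j})\le\sqrt{\tfrac14\log n}\quad(j\le r),\qquad
\Xi_i+\sum_{j\le r}Z(\phi_{i,j,p_j})^2\ge y_n .
$$
The $r+1$ variables are independent. Integrating the tail of $\Xi_i$ against the normal densities gives
$$
\Pr(E_{i,\mathbf p})\ge c(\log n)^{1+r/2}e^{-y_n/2}.
$$
There are at least $cn(\log n)^r$ events, so the expected number that occur is $\mu_n\ge c(\log n)^{r/4}\to\infty$. Pairs of distinct events are of three kinds.

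- If $|i-i'|>5n^{1/4}$, the events are independent.
- If $0<|i-i'|\le5n^{1/4}$, both occur only if $\Xi_i,\Xi_{i'}\ge\frac32\log n$. These pairs have total probability at most $n^{5/4-3/2}(\log n)^C=o(1)$.
- If $i=i'$ and $p_j\ne p_j'$, let $Z,Z'$ be the two ramp statistics and $\rho$ their correlation. When both events occur, $Z'-\rho Z\ge0.1\sqrt{\log n}$. The projection of $\varepsilon$ onto a fixed space of dimension at most 7 then has squared norm at least $y_n+0.01\log n$. These pairs have total probability at most $n^{-0.005}(\log n)^C=o(1)$.

The number of events that occur therefore has variance at most $\mu_n+o(1)$. By Chebyshev's inequality, some event occurs w.h.p.

On that event, use the hat and the least squares multiples of the $r$ ramps. Extend each ramp affinely to the nearer end of the hat, and from there linearly to zero at the apex. Each ramp costs one knot. The extensions are $o(1)$ at the four interpolated points, so the total gain is at least $y_n-o(1)$.

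(c) The ramps $(R^p/n-x)_+$ cost one knot each. They give at least $c\log n$ standard normal statistics with correlations at most $\frac12$. By Slepian's inequality, their maximum exceeds $c\sqrt{\log\log n}$ w.h.p. ∎

The second lemma bounds the gain of networks with bounded $V$. Suppose $s>0$ and $s\notin\mathcal A_k$. Then $s=3b+r$, where either $r=1$, or $r=2$ and $k=0$. Also $b=0$ if $k\ge2$. The largest element of $\mathcal A_k$ below $s$ is $3b$, and its only representation as $2a'+3b'$ with $0\le a'\le k$ and $b'\ge0$ has $a'=0$.

**Lemma 5.** *Let $s=3b+r$ be as above, and fix $K,\eta>0$. W.h.p., every admissible $f\in\mathcal F_\lambda$ with $V(f-f^*)\le K$ satisfies*
$$
G(f-f^*)\le bu_n+(2r\,1\{b\ge1\}+\eta)\log\log n .
$$

*Proof.* **Step 1: reduction to short intervals.** Write $g=f-f^*=\sum_jg(t_j)B_j$, where $B_j$ is the piecewise affine function equal to 1 at $t_j$ and 0 at the other nodes. The end-quarter argument behind (1) gives
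$$
n|J_j|\min\{g(t_j)^2,1\}\le16K. \tag{3}
$$
Call the components of $\bigcup\{J_j:|g(t_j)|>1\}$ *runs*. Each has length at most $K'/n$, where $K'=16K(\lambda+k+2)$. Outside the runs, $|g|\le1$.

A *box* is an interval $[iK'/n,(i+2)K'/n]\cap[0,1]$. Choose a box containing each run and a box containing each anchor. For each $J_j$ that meets no run and contains no anchor, choose an *extra* box containing $t_j$. Let $O$ be the union of this bounded number of boxes. Every $J_j$ meets $O$.

For a box $Q$, let $\Omega(Q)=\sup_I|\Sigma(I)|/\sqrt{1+n|I|}$, over intervals $I$ adjacent to $Q$ and disjoint from it. Each component of $J_j\setminus O$ is adjacent to a chosen box. The level sets of $B_j$ are intervals, so integrating over them gives
$$
|\langle\varepsilon,B_j1_{O^c}\rangle|\le C\sqrt{1+n|J_j|}\sum_{Q\text{ chosen}}\Omega(Q).
$$
Only nodes with $|g(t_j)|\le1$ contribute outside $O$. By (3), the gain there is at most $C_K\sum_Q\Omega(Q)$. Define
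$$
T_\nu(Q)=\max_{I_1,\dots,I_\nu}\Big\{\sum_{l=1}^\nu\|\Pi_{I_l}\varepsilon\|^2+2\sum_{x_i\in Q\setminus\bigcup_lI_l}|\varepsilon_i|\Big\}+C_K\Omega(Q),
$$
where the $I_l$ are disjoint, possibly empty, subintervals of $Q$. We obtain
$$
G(g)\le\sum_{Q\text{ chosen}}T_{\nu(Q)}(Q). \tag{4}
$$
Here $\nu(Q)=\nu$ if $Q$ was chosen for a run with $\nu+1$ nodes, and $\nu(Q)=0$ otherwise. Boxes are counted with multiplicity.

**Step 2: tail bounds.** Fix a box $Q$ and condition on the observations in it. The other inputs are independent, with density at most 2. Let $M_p$ be the largest $|\Sigma(I)|$ over adjacent intervals on one side with $n|I|\le2^p$. Lévy's inequality and the binomial moment generating function give, for every $\beta>0$,
$$
E\exp(\beta2^{-p/2}M_p)\le4\exp\big\{2^{p+1}(e^{\beta^22^{-p}/2}-1)\big\}\le C_\beta .
$$
Summing over the two sides and $O(\log n)$ values of $p\ge0$ gives $Ee^{\beta\Omega(Q)}\le C_\beta\log n$. Since $\beta$ is arbitrary, Jensen's inequality improves this to $C_{\beta,\eta}(\log n)^\eta$.

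The number $N_Q$ of inputs in $Q$ has bounded exponential moments of every order. Given the inputs, there are at most $(N_Q+1)^{2\nu}$ choices of the index sets of $I_1,\dots,I_\nu$. For each choice, the sum of projections is a $\chi^2$ variable with at most $2\nu$ degrees of freedom, independent of the other terms. Hence, for $\nu\ge1$ and $y\ge0$,
$$
\Pr\{T_\nu(Q)>y\}\le C(1+y)^{\nu-1}e^{-y/2}(\log n)^\eta .
$$
Likewise, $Ee^{\beta T_0(Q)}\le C_\beta\log n$ for every $\beta$. Union bounds now give the following, w.h.p., for all bounded $\nu$.

- For the $O(1)$ boxes containing an anchor, $T_\nu\le3\eta\log\log n$.
- For the $O(n\delta_n)$ boxes within $\delta_n$ of some $\tau_l$, $T_\nu\le\frac43\log n+C\log\log n$.
- For all boxes and $\nu\ge1$, $T_\nu\le2\log n+(2\nu-2+3\eta)\log\log n$.
- For all boxes, $T_0=o(\log n)$ uniformly.

**Step 3: counting knots.** A run without anchors contains at least three knots of $f$. Let $a'$ of these runs contain a guard, and let $b'$ contain none. They hold at least $2a'+3b'$ spare knots, and $a'\le k$. Therefore $2a'+3b'\le3b$.

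If $2a'+3b'<3b$, then (4) gives $G(g)\le\{2b-\frac23+o(1)\}\log n$, which suffices.

Otherwise $a'=0$ and $b'=b$. An extra box would require at least two spare knots outside the runs, or three if $k=0$. At most $r$ are available, so there is no extra box. If $b=0$, only boxes containing anchors remain. If $b\ge1$, the $b$ runs without anchors satisfy $\sum(\nu+1)\le s$, so $\sum(2\nu-2)\le2b+2r$. In both cases (4) gives the claim with $C\eta$ in place of $\eta$, where $C$ depends only on $\lambda$ and $k$. ∎

We turn to $s\in\mathcal A_k$. Call an admissible $f$ *regular* if, for some $a,b$ with $2a+3b=s$, the following hold.

- Its knots consist of $a+b$ disjoint triples of consecutive nodes and $k-a$ further guards.
- Each triple covers an interval of length at most $n^{-9/10}$ that contains no anchor.
- Exactly $a$ triples contain a guard. The other $b$, called *free*, are at distance at least $n^{-1/10}$ from each other and from $0,\tau_1,\dots,\tau_k,1$.

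**Lemma 6.** *If $s\in\mathcal A_k$, then $\hat f_\lambda$ is regular w.h.p.*

*Proof.* If $s=0$, admissibility implies regularity. Let $s>0$, and condition on a design in $\mathcal E_n$.

For admissible $f$, let $p_j$ be the largest integer with $2^{-p_j}\ge\max(|J_j|,1/n)$. Choose a window $D_j\supset J_j$ of level $p_j$. Call the list of pairs $(p_j,D_j)$ the *type* of $f$.

**Step 1: a single type.** Let $g=(f-f^*)/\|f-f^*\|$ and $x_i\in[t_j,t_{j+1}]$. If $n|J_j|$ and $n|J_{j+1}|$ are both at least $\log^2n$, then (1) bounds $g$ at both nodes, so that $g(x_i)^2\le C(2^{p_j}+2^{p_{j+1}})/n$. Otherwise use $g(x_i)^2\le1$. In either case $|g(x_i)|\le F(x_i)$, where
$$
F^2=C\log^2n\sum_j\frac{2^{p_j}}n1_{D_j},\qquad \|F\|^2\le C\log^4n .
$$
By (V) and (T), the probability that some $f$ of a given type has gain above $y$ is at most $(\log n)^C(1+y)^Ce^{-y/2}$.

**Step 2: the number of types.** Fix the number of nodes, the levels, and the role of each node. There are at most $(\log n)^C$ possibilities. Choose the windows in order of decreasing level, breaking ties by index. Call $j$ a *root* if it precedes every other $j'$ with $|j-j'|\le2$.

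If $j$ is not a root, then $D_j$ meets an earlier window of at least the same level, and has $O(1)$ choices. The same bound holds if $J_j$ contains an anchor.

Distinct roots differ by at least 3, so the remaining roots correspond to disjoint triples of knots. Suppose $a$ of these triples contain a guard and $b$ do not. Then $2a+3b\le s$. A window of the first kind has at most $C(1+\delta_n2^{p_j})$ choices, and one of the second kind has at most $C2^{p_j}$. As $2^{p_j}\le n$, the total is at most $n^{(2a+3b)/3}(\log n)^C$.

If $f$ is not regular, one of three things happens.

- We have $2a+3b\le s-1$.
- Some triple is longer than $n^{-9/10}$, so that $2^{p_j}\le n^{9/10}$.
- A triple without a guard is within $n^{-1/10}$ of an earlier such triple or of one of $0,\tau_1,\dots,\tau_k,1$. Its window then has at most $Cn^{9/10}$ choices.

Nonregular networks therefore have at most $n^{s/3-1/10}(\log n)^C$ types. By Step 1, w.h.p. they all have gain at most $(\frac23s-\frac1{10})\log n$. Lemma 4(a) gives $G_\lambda\ge\frac23s\log n-O_p(1)$. ∎

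The last lemma shows that wide hats rarely compete with narrow ones.

**Lemma 7.** *There are $C,\gamma>0$ such that, for every fixed set $Q$ of $N$ consecutive indices, every $\ell_0\ge1$ and every real $y$,*
$$
\Pr\{Z(B)^2>y\text{ for some hat }B\text{ whose span lies in }Q\text{ and has size}\ge\ell_0\}
\le CN\ell_0^{-\gamma/2}(1+y_+)e^{-y/2}.
$$

*Proof.* For dyadic $\ell\le N$, each span of size in $[\ell,2\ell)$ lies in one of at most $2N/\ell$ fixed groups of at most $3\ell$ consecutive indices. It suffices to bound the probability for one group by
$$
C\ell^{1-\gamma/2}(1+y_+)e^{-y/2} \tag{5}
$$
and to sum over dyadic $\ell>\ell_0/2$. We may assume $y\ge0$.

Given the design, these hats lie in at most $C\ell^3$ subspaces of dimension at most 4. The conditional probability is thus at most $C\ell^3(1+y)e^{-y/2}$. This proves (5) for bounded $\ell$.

Rescale so that the spacings are standard exponentials. Call the group *good* if all spacings in or next to it are at most $\log^2\ell$, and no unit interval contains more than $\log^2\ell$ of its points. It fails to be good with probability at most $C\ell^{-3}$, so the preceding bound handles that case too.

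Consider a good group, and let $\lesssim$ hide constants and powers of $\log\ell$. Every hat under consideration has $\ell\lesssim t''-t\lesssim\ell$ and $\|B\|^2\gtrsim\ell$. Let $v$ be the exponent in (V) for $\mathcal F_3$, and put $\gamma=1/(10v)$. We claim that the normalized hats have $\epsilon$-covering number
$$
\lesssim\ell^{1-\gamma}\epsilon^{-3}\qquad(0<\epsilon\le1). \tag{6}
$$
Then (T) gives (5).

Suppose $\epsilon\ge\ell^{-\gamma}$. The normalized hats have an envelope of norm $\lesssim1$, so (V) gives a covering number $\lesssim\epsilon^{-v}\le\ell^{1/10}$.

Suppose $\epsilon<\ell^{-\gamma}$. Let $\zeta$ be $\epsilon$ divided by a large power of $\log\ell$. It suffices to cover the unnormalized hats to accuracy $\lesssim\zeta\sqrt\ell$. By symmetry, assume $t'-t\le t''-t'$. There are two cases.

*Case 1: $t'-t\in[w,2w)$, where $w=2^j\ell^\gamma$ and $j\ge0$.* Specify $t$ and $t'$ to within $\zeta w$, and $t''$ to within $\zeta\ell$. This determines the hat to uniform accuracy $\lesssim\zeta$, using $\lesssim(\ell/w)\zeta^{-3}$ choices. The sum over $j$ is $\lesssim\ell^{1-\gamma}\zeta^{-3}$.

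*Case 2: $t'-t<\ell^\gamma$.* Specify the spacings that contain $t$ and $t'$, using $\lesssim\ell^{1+\gamma}$ choices. Multiply the hat by $(t''-t')/\ell$, which changes its norm only by logarithmic factors. Its falling side is now $(t''-x)_+/\ell$, and $\lesssim\zeta^{-1}$ choices of $t''$ suffice. Its rising side is a vector of norm $\lesssim\ell^{\gamma/2}$ in a fixed space of dimension at most 2. The number of choices for it is
$$
\lesssim\big(1+\ell^{(\gamma-1)/2}/\zeta\big)^2\lesssim\ell^{-2\gamma}\zeta^{-2},
$$
since $\zeta\le\ell^{-\gamma}$. The product is again $\lesssim\ell^{1-\gamma}\zeta^{-3}$. This proves (6). ∎

### A.3 Proof of Proposition 3

**Part (i).** If $\lambda<k$, then for a fixed $\delta>0$, some $\tau_l$ has no knot of $\hat f_\lambda$ within distance $\delta$. So $\hat g_\lambda$ is affine with absolute slope at least $|\Delta_l|/2$ on an interval of length $\delta$, and $V(\hat g_\lambda)\ge cn$.

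If $\lambda>k$, apply Lemma 5 with small $\eta$. Its bound is w.h.p. smaller than $G_\lambda$, by Lemma 4(b) when $b\ge1$ and by Lemma 4(c) when $b=0$. Hence $V(\hat g_\lambda)>K$ w.h.p. for every $K$.

**Parts (ii) and (iii).** Let $s\in\mathcal A_k$ and $g=\hat g_\lambda$. We may assume that $\mathcal E_n$ and (2) hold and that $\hat f_\lambda$ is regular. There are finitely many pairs $(a,b)$, so we can treat them separately. Let $U$ be the union of the intervals covered by the triples. It is empty when $s=0$.

**Step 1: splitting the gain.** Let $N=\lceil2n^{1/10}\rceil$, and call the index sets $\{iN+1,\dots,(i+2)N\}$ *blocks*. For the $j$th free triple, choose a block $Q_j$ containing the indices it covers, or the nearest index if it covers none. Put $z_j=n^{-1}\min Q_j$. The triple lies within $2n^{-2/5}$ of $z_j$.

Let $d$ be the smallest distance between two of the points $0,1,\tau_1,\dots,\tau_k,z_1,\dots,z_b$. Then $d\ge\frac12n^{-1/10}$. Remove from $[0,1]$ the $2\delta_n$-neighborhoods of the $\tau_l$ and $z_j$. This leaves $k+b+1$ intervals, called *cores*. Each has length at least $d/2$, and $g$ is affine on each. Define:

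- $h$, equal to $g$ on the cores and zero elsewhere;
- $\omega_l$, equal to $-\Delta_l|x-\tau_l|$ between $\tau_l$ and its guard, and zero elsewhere;
- $\psi_j$, equal to $g$ minus its chord on the interval of the $j$th triple, and zero elsewhere. This is a multiple of a hat.

These functions have disjoint supports, apart from endpoints. Put $e=g-h-\sum_l\omega_l-\sum_j\psi_j$.

Outside $U$, the function $g-\sum_l\omega_l$ is the affine continuation of $g$ from a neighboring core. Thus $|e|\le C\sup|h|$ outside $U$, and $e=0$ on the cores. By (1), $\sup|h|\le Cn^{-9/20}\sqrt{\log n}$. On $U$ we have $|e|\le C\delta_n$. There are $O(n\delta_n)$ inputs outside the cores and $O(n^{1/10})$ in $U$, so $\|e\|\le n^{-1/10}$ for large $n$. By (2) and $\|g\|^2\le C\log n$,
$$
G_\lambda=G(h)+\sum_lG(\omega_l)+\sum_jG(\psi_j)+o(1). \tag{7}
$$

**Step 2: bounds on the terms.** Let $W$ be the sum of $\|\Pi_I\varepsilon\|^2$ over the cores $I$. Then $G(h)\le W$ and $G(h)\le2W-\frac12\|h\|^2$.

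We need a multiscale bound of the kind used by Dümbgen and Spokoiny (2001). For $|I|\ge n^{-1/2}$, inequality (1) and summation by parts give
$$
\|\Pi_I\varepsilon\|^2\le C\max_{I'\subset I}\Sigma(I')^2/(n|I|).
$$
Within a window of level $p$ with $2^{-p}\ge n^{-1/2}$, Lévy's inequality shows that $\max_{I'}\Sigma(I')^2$ exceeds $K(p+1)n2^{-p}$ with probability at most $4e^{-cK(p+1)}$. Summing over windows and levels gives
$$
W\le O_p(1)\,\{1+\log(1/d)\}. \tag{8}
$$

Let $\rho_ln^{-1/3}$ be the distance from $\tau_l$ to its guard. Given the design, $\exp\{\frac12\langle\varepsilon,\omega_l\rangle-\frac18\|\omega_l\|^2\}$ is a martingale as the endpoint of $\omega_l$ moves away from $\tau_l$ on either side. Ville's inequality gives $G(\omega_l)\le O_p(1)-\frac12\|\omega_l\|^2$. By (1), for some $c_1>0$,
$$
G(\omega_l)\le O_p(1)-2c_1\rho_l^3. \tag{9}
$$

Let $H(Q)$ be the supremum of $Z(B)^2$ over hats with span in $Q$. Lemma 7, applied to all $n$ indices, shows that each free triple satisfies
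$$
G(\psi_j)\le H(Q_j)\le u_n+O_p(1).
$$
Suppose instead that the $j$th triple contains the guard of $\tau_l$, where $l=l(j)$. If $\rho_l\le i$ for an integer $i\ge1$, its span lies in a fixed set of $Cin^{2/3}$ consecutive indices. Apply Lemma 7 with $y=u_n'+K+c_1(i-1)^3$ and sum over $i$. This gives
$$
G(\psi_j)\le u_n'+c_1\rho_{l(j)}^3+O_p(1).
$$

Combining (7) with Lemma 4(a), we obtain
$$
G(h)+\sum_l\{G(\omega_l)+c_1\rho_l^3\}+\sum_{j\text{ not free}}\{G(\psi_j)-u_n'-c_1\rho_{l(j)}^3\}+\sum_{j\text{ free}}\{G(\psi_j)-u_n\}\ge-O_p(1). \tag{10}
$$
Each term in braces is bounded above by $O_p(1)$.

**Step 3: the free triples are well separated.** We show that $1/d=O_p(1)$. This is trivial if $b=0$. Otherwise put $\xi_j=H(Q_j)-u_n$. By Step 2, for each $\eta>0$ there is $K\ge1$ such that, with probability at least $1-\eta$ for large $n$,
$$
\max_j\xi_j\le K,\qquad W\le K\{1+\log(1/d)\},\qquad W+\sum_j\xi_j\ge-K .
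$$
If $2^{-p-1}<d\le2^{-p}$, these inequalities imply, with $R_p=CK(p+1)$,
$$
-R_p\le\xi_j\le K\ \text{ for all }j,\qquad W\le R_p,\qquad W+\sum_j\xi_j\ge-K. \tag{11}
$$

There are at most $C2^{-p}(n/N)^b$ tuples of blocks with such a value of $d$. Fix one, which also fixes the cores. The variables $\xi_j$ are independent, since they depend on disjoint sets of errors and on ratios within disjoint sets of spacings. Given a design in $\mathcal E_n$ and the errors in the blocks, $W$ has the $\chi^2_{2(k+b+1)}$ distribution.

Lemma 7 gives $\Pr(\xi_j\ge z)\le C_K(N/n)e^{-z/2}$ for $z\le K$. Summing over unit intervals of $z$, and integrating the $\chi^2$ density, yields
$$
E\big[e^{\xi_j/2};-R_p\le\xi_j\le K\big]\le C_K(N/n)R_p,\qquad
E\big[e^{W/2};W\le R_p\big]\le CR_p^{k+b+1},
$$
where the second expectation is conditional as above. By Markov's inequality, the probability of (11) together with $\mathcal E_n$ is at most $C_K(N/n)^b(p+1)^C$.

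The sum over tuples is at most $C_K2^{-p}(p+1)^C$, which is summable in $p$. Hence $1/d=O_p(1)$, and (8) gives $W=O_p(1)$.

**Step 4: the error outside $U$.** Every term on the left of (10) is now bounded above by $O_p(1)$, so every term is $O_p(1)$. Using (9) and $G(h)\le2W-\frac12\|h\|^2$, we get $\rho_l=O_p(1)$ and $\|h\|^2=O_p(1)$.

By (1) and Step 3, $\sup|h|=O_p(n^{-1/2})$. Also $n\int\omega_l^2=\Delta_l^2\rho_l^3/3$. Outside $U$ we have $|g|\le C\sup|h|+\sum_l|\omega_l|$, and therefore $n\int_{U^c}g^2=O_p(1)$. For $s=0$, this proves (ii).

**Step 5: the size of the spikes.** By Step 4, $G(\psi_j)\ge u_n-O_p(1)$ for free triples and $G(\psi_j)\ge u_n'-O_p(1)$ for the others.

Fix $\eta>0$. With probability at least $1-\eta$, each hat therefore has its span in one of $k+1$ fixed sets of $N'$ consecutive indices and has $Z^2>y$. Here $(N',y)$ is $(n,u_n-K)$ or $(Kn^{2/3},u_n'-K)$ for a suitable $K$. In both cases $N'(1+y)e^{-y/2}\le C_\eta$. We exclude three kinds of span.

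- Spans of size at least $\ell_0$ occur with probability at most $\eta$ if $\ell_0$ is large, by Lemma 7.
- Spans of size 1 occur with probability at most $CN'e^{-y/2}\to0$.
- For a given span of size less than $\ell_0$, some spacing in or next to it falls outside $[\theta/n,1/(\theta n)]$ with probability at most $C\ell_0\theta$. Given the design, a hat with that span has $Z^2>y$ with probability at most $C\ell_0(1+y)e^{-y/2}$. For small $\theta$, the total probability over these spans is at most $\eta$.

Outside these events, each hat covers at least 2 and fewer than $\ell_0$ inputs. Its support has length between $\theta/n$ and $\ell_0/(\theta n)$. In particular, $n|U|=O_p(1)$.

Finally, (2) gives
$$
\log n\le G(\psi_j)\le C\sqrt{\ell_0\log n}\,\sup|\psi_j| .
$$
We have $|\psi_j|\ge\frac12\sup|\psi_j|$ on an interval of length at least $\theta/(2n)$, and $g=\psi_j+o(1)$ there. This proves (iii). ∎

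### A.4 Proof of Theorem 1

Let $\kappa=n_2/n$, and let $\|\cdot\|_v$ be the Euclidean norm over the validation inputs. Condition on the training sample and the validation inputs. If $\|\hat g_\lambda-\hat g_k\|_v>0$, the probability that $L_{n_2}(\lambda)<L_{n_2}(k)$ is
$$
\pi_\lambda=\Phi\Big(-\frac{\|\hat g_\lambda\|_v^2-\|\hat g_k\|_v^2}{2\|\hat g_\lambda-\hat g_k\|_v}\Big),
$$
and a tie has probability zero. The triangle inequality gives
$$
\pi_\lambda\ge\Phi\Big(-\frac{\|\hat g_\lambda\|_v+\|\hat g_k\|_v}2\Big),\qquad
\pi_\lambda\le\Phi\Big(-\frac{\|\hat g_\lambda\|_v-\|\hat g_k\|_v}2\Big)\ \text{ if }\|\hat g_\lambda\|_v>\|\hat g_k\|_v. \tag{12}
$$
By Proposition 3(ii) and Markov's inequality, $\|\hat g_k\|_v^2=O_p(\kappa)$.

**Sufficiency.** Let $\lambda\ne k$ not be blind. Given the training sample, $\sum_i\min\{\hat g_\lambda(X_i^v)^2,1\}$ has mean $\kappa V(\hat g_\lambda)$ and variance at most its mean. Proposition 3(i) then gives $\|\hat g_\lambda\|_v^2/\kappa\to\infty$ in probability.

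The same holds for blind $\lambda$ when $\kappa\to\infty$, because the interval in Proposition 3(iii) then contains at least $c\kappa/2$ validation inputs w.h.p. In both cases (12) gives $L_{n_2}(\lambda)>L_{n_2}(k)$ w.h.p. Since $\Lambda$ is finite, sufficiency follows.

**Necessity.** Let $\lambda\in\Lambda$ be blind, and pass to a subsequence on which $\kappa\le C$.

We first show that $\|\hat g_\lambda-\hat g_k\|_v>0$ w.h.p. Both fits are regular w.h.p., and both are then affine on each core of $\hat f_\lambda$. W.h.p. every core contains two validation inputs. So agreement on the validation inputs forces agreement on the set $S$ of training inputs in the cores.

For a fit $f$, let $\mathcal M(f)$ be spanned by $1$, $x$, and the vectors $(x-x_i)_+$ for which $x_i$ is a knot of $f$ or an endpoint of an open spacing containing a knot. Varying the weights and knots of $f$ reaches a neighborhood of its fitted vector in $\mathcal M(f)$. The fitted vector is therefore the projection of the response vector $Y$ onto $\mathcal M(f)$. Let $P$ and $P'$ be these projections for $\hat f_\lambda$ and $\hat f_k$.

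Elements of $\mathcal M(\hat f_k)$ are affine between the knots of $\hat f_k$, so they are determined by their values on $S$. Hence $P'z=\mathbf 1$ for some $z$ supported on $S$. On the other hand, by Section A.3, $\mathcal M(\hat f_\lambda)$ w.h.p. contains a nonzero hat vector $B$ vanishing on $S$. Then
$$
\langle Pz,B\rangle=\langle z,B\rangle=0<\langle\mathbf 1,B\rangle,
$$
so $(P-P')z\ne0$. Agreement on $S$ would imply $\langle(P-P')z,Y\rangle=0$. Given the design, there are finitely many possible triples $(P,P',S)$, and we fix one $z$ for each. Since $Y$ has a density, this event has probability zero.

Now choose $K$ such that, with probability at least $\frac12$,
$$
n|U|\le K,\qquad n\int_{U^c}\hat g_\lambda^2\le K,\qquad n\int\hat g_k^2\le K .
$$
Given such a training sample, no validation input falls in $U$ with probability at least $(1-K/n)^{n_2}\ge c$. Conditionally on this, the validation inputs are uniform on $U^c$. Markov's inequality then gives $\|\hat g_\lambda\|_v+\|\hat g_k\|_v\le C$ with probability at least $\frac12$. By (12), along the subsequence,
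$$
\liminf\Pr\{L_{n_2}(\lambda)<L_{n_2}(k)\}>0. \tag{13}
$$
Thus $\Pr(\hat\lambda=k)$ does not tend to one. ∎

### A.5 Proof of Theorem 2

The moment bounds in Section A.4 also apply to the test inputs. They give $nL_0(k)=O_p(1)$, and $nL_0(\lambda)\to\infty$ in probability for every $\lambda\ne k$ that is not blind.

(i) W.h.p., $k$ minimizes $L_0$ over $\Lambda$, and $\hat\lambda=k$ by Theorem 1.

(ii) Since $n_2=O(n)$, inequality (13) holds along the full sequence. Every wrong width that is not blind loses to $k$ w.h.p. Hence $\hat\lambda$ is blind with probability bounded away from zero.

Apply Proposition 3(iii), with small $\eta$, to each blind width in $\Lambda$. With probability bounded away from zero, $\hat g_{\hat\lambda}^2\ge c\log n$ on an interval of length $c/n$ determined by the training and validation samples.

The number of test inputs in this interval is binomial with mean $\mu=cn_0/n$, which is bounded away from zero. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $\mu/\{4(1+\mu)\}$. On that event,
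$$
L_0(\hat\lambda)\ge\frac{c^2\log n}{2n}.
$$
Since $\inf_{\lambda\in\Lambda}L_0(\lambda)\le L_0(k)=O_p(1/n)$, the claim follows. ∎

## References

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29, 124–152.

Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. *Annals of Statistics* 3, 49–83.

Feng, J. and Simon, N. (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Annals of Statistics* 31, 833–851.

Gong, S. and Zhang, X. (2023). Towards optimal neural networks: the role of sample splitting in hyperparameter selection. arXiv:2307.07726.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

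Hagiwara, K. (2002). On the problem in model selection of neural network regression in overrealizable scenario. *Neural Computation* 14, 1979–2002.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810.

Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Processes and their Applications* 124. arXiv:1211.3301.

Pein, F. and Shah, R. D. (2021). Cross-validation for change-point regression: pitfalls and solutions. arXiv:2112.03220.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association* 88, 486–494.

Shen, Y., Han, Q. and Han, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Annals of Statistics* 23, 255–271.

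Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability* 22, 28–76.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Annals of Statistics* 35, 2450–2473.

Zou, C., Wang, G. and Li, R. (2020). Consistent selection of the number of change-points via sample-splitting. *Annals of Statistics* 48, 413–439.
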